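# A tilted generalised bootstrap for non-regular convex M-estimators with an unknown rate

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider minimisers of convex sample criteria whose population version has a scaling limit at its minimum. The loss has square integrable increments and a differentiable expectation there, and neither the limit nor the rate is known. We show that a data-driven linear tilt of the loss repairs the generalised bootstrap for all nonnegative exchangeable weights that obey a law of large numbers and a central limit theorem and whose variance is $o(n)$ and bounded away from zero. Efron's weights are included. Consistency holds outside a set of sample sizes over which $\sum 1/n$ grows no faster than a prescribed, arbitrarily slowly divergent sequence. This set is empty if, for example, the rate is a power times logarithms. A variant is consistent along all sample sizes, outside events of prescribed small probability. Even for the median, no estimator can always make the sum finite or the probability zero.

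*MSC:* primary 62G09; secondary 62G20; 60F05

*Keywords:* Non-regular M-estimates; Convex conjugate; Exchangeable weights; Regular variation; Adaptation

## 1. Introduction

Suppose that $X,X_1,X_2,\ldots$ are independent with law $F$, and that the loss $f(\theta,x)$ is finite and convex in $\theta\in\mathbb R^d$ and $F$-integrable in $x$. Let $h$ be a known proper lower semicontinuous convex function, representing a penalty or a constraint. Write $\theta_0$ and $\theta_n$ for minimisers of

$$Q(\theta)=Ef(\theta,X)+h(\theta),\qquad Q_n(\theta)=\frac1n\sum_{i=1}^n f(\theta,X_i)+h(\theta).$$

We wish to estimate the law of $\theta_n-\theta_0$ when $Q$ need not be locally quadratic, but

$$\Psi_n(u)=n^{1/2}a_n[Q(\theta_0+u/a_n)-Q(\theta_0)] \tag{1.1}$$

has a limit $\Psi$ for some sequence $a_n$.

Bose and Chatterjee (2001) studied this problem for $h=0$, following work on quantiles by Huang et al. (1996) and Knight (1998a). Their Theorem 3.1 gives the limit of the generalised bootstrap, in which the summands of $Q_n$ receive exchangeable weights of variance $\sigma_n^2$. When $\nabla\Psi$ is nonlinear, it yields consistency under two requirements. First, $\sigma_n\to\infty$, which rules out Efron's bootstrap and the Bayesian bootstrap. Second, the user must supply the ratio of the sample norming to the bootstrap norming, and this ratio depends on the unknown $Q$.

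Subsampling (Politis and Romano, 1994), the $m$ out of $n$ bootstrap (Lee and Pun, 2006) and the numerical bootstrap (Hong and Li, 2020) also need the rate in order to estimate the law of $\theta_n-\theta_0$. Bertail et al. (1999) estimate its exponent, and Dong et al. (2024) allow logarithmic factors. Both work with a model for the rate. Cattaneo et al. (2020, 2024) keep full-size resamples and replace the drift of the criterion by an estimate of specified form. Their second paper adapts to an unknown integer order of flatness for Grenander-type estimators. Kuchibhotla et al. (2024) and Takatsu and Kuchibhotla (2025) obtain confidence sets without the rate, but do not estimate the sampling law.

We remove both requirements, with no model for $a_n$ or $\Psi$. We bootstrap the loss $f(\theta,x)+h(\theta)-\hat y^{\mathrm T}\theta$, where the small vector $\hat y$ makes the tilted sample criterion as nearly homogeneous about its minimiser as possible. Under Assumption A and the weight conditions (3.1)–(3.3), we prove the following.

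1. The method is consistent outside a set $\mathcal N$ of sample sizes with $\sum_{n\in\mathcal N,\,n\le m}1/n\le j_m^3$. Here $j_m\to\infty$ is chosen by the user and may grow arbitrarily slowly.
2. The set $\mathcal N$ is empty under a mild condition on $a_n$, which holds simultaneously for all powers with logarithmic factors.
3. For any prescribed $\varepsilon>0$, a variant is consistent along all sample sizes, outside events of asymptotic probability at most $\varepsilon$.
4. No estimator is consistent, for every $F$ satisfying Assumption A, outside a set with $\sum_{n\in\mathcal N}1/n<\infty$. Thus 1 and 3 are sharp.

Changing the centre of a bootstrap is an established device; see Hall and Horowitz (1996), Andrews (2000) and Chatterjee and Lahiri (2011). Sharipov and Wendler (2012) note that the bootstrap fails for non-regular quantiles because $F$ has different shapes at the sample and population quantiles. Our contribution is a rule that finds a suitable centre without knowing the type of irregularity, or whether there is one, together with the matching impossibility result. The results are pointwise in $F$ and concern scalar normings. We do not study the speed of convergence or the cost of computing $\hat y$.

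Section 2 describes the sample criterion over a whole range of scales. Section 3 contains the bootstrap theorem, Section 4 the impossibility theorem, and Section 5 some examples.

## 2. Local asymptotics of the criterion

We write $s_n=n^{-1/2}$, $F_n$ for the empirical measure, $Gk=\int k\,dG$, $\partial$ for the subdifferential and $C^*$ for the convex conjugate of $C$. Selections are taken measurable for the completed $\sigma$-fields, and are defined arbitrarily where they do not exist. Let $g(x)\in\partial f(\theta_0,x)$, $\Sigma=\operatorname{Var}g(X)$ and $W\sim\mathrm N(0,\Sigma)$.

**Assumption A.**

(i) $\theta_0$ is the only minimiser of $Q$, the function $Ef(\cdot,X)$ is differentiable at $\theta_0$, and $E|f(\theta,X)-f(\theta_0,X)|^2<\infty$ for $\theta$ near $\theta_0$.

(ii) For some $a_n>0$, the functions (1.1) epi-converge to a function $\Psi$ such that $\Psi(u)/|u|\to\infty$ as $|u|\to\infty$, and $0<\Psi(u)<\infty$ for at least one $u$.

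(iii) Almost surely, $u^{\mathrm T}W+\Psi(u)$ has a unique minimiser $U$.

**Remark 1.** This contains the setting of Theorem 3.1 of Bose and Chatterjee (2001), whose proof also uses local square integrability. There $\Psi_n\to\Psi$ pointwise and $\Psi$ is finite. This implies epi-convergence, and forces all directional derivatives of $Q$ at $\theta_0$ to vanish. Their condition that $u^{\mathrm T}x+\Psi(u)$ has a minimum for almost every $x$ makes $\Psi^*$ finite, which is equivalent to the growth condition in (ii). Part (iii) holds if $\nabla\Psi$ is one-to-one, as in their theorem, and also whenever $\Sigma$ is nonsingular. We allow $\Psi$ to take the value $+\infty$.

**Remark 2.** Let

$$\omega_\delta(x)=\sup\{|\xi-g(x)|:\ \xi\in\partial f(\theta,x),\ |\theta-\theta_0|<\delta\}.$$

For small $\delta$, convexity bounds $\omega_\delta(x)$ and $|g(x)|$ by a multiple of the maximum of $|f(\theta,x)-f(\theta_0,x)|$ over the vertices of a small cube centred at $\theta_0$. Hence both are square integrable.

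For each coordinate vector $e$, the sum of the directional derivatives of $f(\cdot,X)$ at $\theta_0$ along $e$ and $-e$ is nonnegative, and by (i) it has mean zero. So $f(\cdot,X)$ is almost surely differentiable at $\theta_0$, and $\omega_\delta(X)\downarrow0$ (Rockafellar, 1970, Theorem 25.2 and Corollary 24.5.1). Therefore

$$F\omega_\delta^2\to0\qquad(\delta\downarrow0). \tag{2.1}$$

For a closed proper convex function $C$ and $y\in\partial C(t)$, define

$$D[C,t,y](v)=C^*(y+v)-C^*(y)-t^{\mathrm T}v .$$

This function is convex, nonnegative and zero at $v=0$. By conjugate duality,

$$u\in\partial D[C,t,y](v)\iff y+v\in\partial C(t+u), \tag{2.2}$$

and in that case

$$D[C,t,y](v)=(y+v)^{\mathrm T}u-C(t+u)+C(t). \tag{2.3}$$

For the population, put

$$\Phi=\Psi^*,\qquad D=D[Q,\theta_0,0],\qquad \rho(s)=\sup_{|v|\le s}D(v),\qquad b(s)=\rho(s)/s.$$

A *centre* is a pair $c=(t,y)$ with $y\in\partial Q_n(t)$, so that $t$ minimises $Q_n(\theta)-y^{\mathrm T}\theta$. For a centre $c$, put

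$$D_c=D[Q_n,t,y],\qquad \rho_c(s)=\sup_{|v|\le s}D_c(v),\qquad \Delta_c(s)=\sup_{|v|\le1}\left|\frac{D_c(sv)}{\rho(s)}-\Phi(v)\right|.$$

Given $c$, the first two are computable from the data. Finally, let $y_n=(F_n-F)g$. Since $-Fg\in\partial h(\theta_0)$, the unobservable pair $c_0=(\theta_0,y_n)$ is a centre.

**Theorem 2.1.** *Let Assumption A hold. After multiplying $a_n$ by a constant, and rescaling $\Psi$ and $U$ accordingly, the following are true.*

(a) *There is $p>1$ such that $\Phi$ is positively homogeneous of degree $p$ and $\rho$ is regularly varying at $0$ with index $p$. Moreover $\max_{|v|\le1}\Phi(v)=1$, $a_nb(s_n)\to1$, and $D(s\,\cdot)/\rho(s)\to\Phi$ locally uniformly as $s\downarrow0$.*

(b) *For every $\delta_n\to0$, $\ \sup_{s_n\le s\le\delta_n}\Delta_{c_0}(s)\to0$ in probability.*

(c) $a_n(\theta_n-\theta_0)\Rightarrow U$.

Part (c) is of a known type (Geyer, 1996; Bose and Chatterjee, 2001; see also Brunel, 2025). The role of regular variation is familiar in one dimension (Smirnov, 1952; Ferger, 2025). What we shall need is the uniformity over scales in (b).

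The proof uses three lemmas. The first is a version of the usual convexity lemma (see Hjort and Pollard, 1993) in which the evaluation points may move.

**Lemma 2.1.** *Let $\Phi$ be finite and convex, and let $K,\epsilon>0$. There are a finite set $V$ and $\eta>0$ with the following property. If $\psi:\mathbb R^d\to[0,\infty]$ is convex, and for each $v\in V$ some $v'$ satisfies $|v'-v|+|\psi(v')-\Phi(v)|\le\eta$, then $\sup_{|v|\le K}|\psi(v)-\Phi(v)|\le\epsilon$.*

**Proof.** Otherwise take finite sets $V_k\uparrow\mathbb Q^d$, $\eta_k=1/k$, and counterexamples $\psi_k$. Any ball is eventually contained in the convex hull of the perturbed vertices of a larger rational cube. Thus the $\psi_k$ are eventually uniformly bounded on each ball, and hence eventually uniformly Lipschitz on each ball. They therefore converge to $\Phi$ on $\mathbb Q^d$, and so locally uniformly. This is a contradiction. □

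The next lemma transfers a centre from one measure to another. We use the fact that, when each $f(\theta,\cdot)$ is $G$-integrable, $y\in\partial(Gf+h)(t)$ if and only if

$$y-G\gamma\in\partial h(t)\quad\text{for some measurable }\gamma(x)\in\partial f(t,x). \tag{2.4}$$

This combines Theorem 1 of Strassen (1965) with Theorem 23.8 of Rockafellar (1970).

**Lemma 2.2.** *Let $G,G'$ be probability measures under which each $f(\theta,\cdot)$ is integrable. Put $C=Gf+h$ and $C'=G'f+h$, and let $t,y,\gamma$ satisfy (2.4). Then $y'=y+(G'-G)\gamma$ belongs to $\partial C'(t)$.*

*Suppose also that $u\in\partial D[C,t,y](v)$, and that $t$ and $t+u$ are at distance less than $\delta$ from $\theta_0$. Then there are functions $\zeta,r$, not depending on $G'$, with $|\zeta|\le2\omega_\delta$, $|r|\le2|u|\omega_\delta$ and*

$$D[C',t,y']\big(v+(G'-G)\zeta\big)=D[C,t,y](v)+(G'-G)r.$$

**Proof.** The first claim follows from $y'-G'\gamma=y-G\gamma$. By (2.2) and (2.4), there is $\xi(x)\in\partial f(t+u,x)$ with $y+v-G\xi\in\partial h(t+u)$. Put

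$$\zeta=\xi-\gamma,\qquad r=\xi^{\mathrm T}u-f(t+u,\cdot)+f(t,\cdot).$$

The subgradient inequalities give $0\le r\le\zeta^{\mathrm T}u$, and the two bounds follow. Moreover

$$y'+v+(G'-G)\zeta=y+v+(G'-G)\xi\in\partial C'(t+u).$$

Apply (2.3) to $C'$ and to $C$, and subtract. □

**Lemma 2.3.** *Under Assumption A, suppose that random convex functions $\psi_n$ tend to $\Phi$ locally uniformly in probability, and that $z_n\Rightarrow-W$. Then $\partial\psi_n(z_n)$ is nonempty with probability tending to one, and any selection $u_n$ from it satisfies $u_n\Rightarrow U$.*

**Proof.** With probability tending to one, $\psi_n$ is finite near $z_n$, so a subgradient exists. For $e\in\mathbb R^d$ and $\eta>0$,

$$\frac{\psi_n(z_n)-\psi_n(z_n-\eta e)}{\eta}\le e^{\mathrm T}u_n\le\frac{\psi_n(z_n+\eta e)-\psi_n(z_n)}{\eta}.$$

The bounds converge in law to the corresponding difference quotients of $\Phi$ at $-W$. By A(iii), $\partial\Phi(-W)=\{U\}$ almost surely, so both quotients tend to $e^{\mathrm T}U$ as $\eta\downarrow0$. The Cramér–Wold device completes the proof. □

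**Proof of Theorem 2.1.** (a) Conjugation preserves epi-convergence of closed proper convex functions, and epi-convergence to a finite convex function is locally uniform (Rockafellar and Wets, 1998, Theorems 11.34 and 7.17). Hence

$$\Psi_n^*=(a_n/s_n)D(s_n\,\cdot)\to\Phi\quad\text{locally uniformly}.$$

For $s\downarrow0$, take $n=\lceil s^{-2}\rceil$ and $k(s)=a_n/s_n$. Since $s/s_n\to1$, we get $k(s)D(s\,\cdot)\to\Phi$ locally uniformly, and

$$k(s)\rho(\lambda s)\to\chi(\lambda):=\max_{|v|\le\lambda}\Phi(v).$$

By A(ii), $\Phi\not\equiv0$, so $\chi(r)>0$ for some $r$. It follows that $\rho(\lambda s)/\rho(s)\to\chi(\lambda r)/\chi(r)$ for every $\lambda>0$. This limit is finite, monotone and multiplicative, so it equals $\lambda^p$ for some $p$. In particular $\chi(1)>0$, and we rescale $a_n$ to make $\chi(1)=1$.

The asserted limits and the homogeneity of $\Phi$ follow. Convexity gives $p\ge1$. If $p=1$, then $\Psi=\Phi^*$ takes only the values $0$ and $\infty$, contrary to A(ii). This proves (a).

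We record three consequences: $b(s)\to0$ as $s\downarrow0$; $|\rho_c(s)/\rho(s)-1|\le\Delta_c(s)$; and

$$\sup_{|v|\le\lambda}\left|\frac{D_c(sv)}{\rho(s)}-\Phi(v)\right|\le(\lambda^p+o(1))\Delta_c(\lambda s)+o(1)\qquad(s\downarrow0). \tag{2.5}$$

The $o(1)$ terms do not depend on $c$. They are uniform for $\lambda$ in compact subsets of $(0,\infty)$, because the monotone functions $\lambda\mapsto\rho(\lambda s)/\rho(s)$ converge uniformly there.

(b) By (2.5), it is enough to treat the scales $s=2^ks_n\le2\delta_n$, $k\ge0$. Fix $\epsilon>0$ and take $V,\eta$ from Lemma 2.1 with $K=1$.

For each such $s$ and each $v\in V$, choose a nonrandom $u\in\partial D(sv)$. The vector $u/b(s)$ is a subgradient of $D(s\,\cdot)/\rho(s)$ at $v$. So by (a), for large $n$, such a $u$ exists and $|u|\le Mb(s)$, with $M$ independent of $n$ and $k$. In particular, all these vectors satisfy $|u|<\epsilon_n$ for some $\epsilon_n\to0$.

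Apply Lemma 2.2 with $G=F$, $G'=F_n$, $(t,y)=(\theta_0,0)$ and $\gamma=g$. It gives

$$v'=v+\frac{(F_n-F)\zeta}{s},\qquad \frac{D_{c_0}(sv')}{\rho(s)}=\frac{D(sv)}{\rho(s)}+\frac{(F_n-F)r}{s\,b(s)}.$$

The mean squares of the two random terms add up to at most

$$\frac{4(1+M^2)F\omega_{\epsilon_n}^2}{ns^2}=4(1+M^2)\,4^{-k}F\omega_{\epsilon_n}^2 .$$

Use Chebyshev's inequality and sum over $v\in V$ and $k\ge0$. By (2.1) and (a), with probability tending to one the hypothesis of Lemma 2.1 holds at all these scales at once. This proves (b).

(c) Put $\psi_n=D_{c_0}(s_n\,\cdot)/\rho(s_n)$. By (2.2), $\theta$ minimises $Q_n$ exactly when

$$(\theta-\theta_0)/b(s_n)\in\partial\psi_n(-y_n/s_n).$$

Now use (b), (2.5), the central limit theorem and Lemma 2.3. □

## 3. Asymptotics of the tilted bootstrap

For each $n$, let the weights $w_{n1},\ldots,w_{nn}$ be nonnegative, exchangeable and independent of the data. Write $\bar w_n$ for their average, $\sigma_n^2=\operatorname{Var}w_{n1}$, $W_{ni}=(w_{ni}-1)/\sigma_n$, and $P_{\mathrm B}$ for probability given the data. We assume

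$$Ew_{n1}=1,\qquad \bar w_n\to1\ \text{in probability}, \tag{3.1}$$

$$\liminf\sigma_n>0,\qquad \sigma_n^2=o(n), \tag{3.2}$$

$$n^{-1/2}\sum_{i=1}^nW_{ni}\{g(X_i)-F_ng\}\Rightarrow\mathrm N(0,\Sigma)\quad\text{under }P_{\mathrm B},\text{ in probability}. \tag{3.3}$$

The weight conditions of Bose and Chatterjee (2001) imply these as soon as $\sigma_n^2=o(n)$. The usual bootstrap central limit theorems (see, e.g., Praestgaard and Wellner, 1993) verify them for Efron's bootstrap, the Bayesian bootstrap, and the $m$ out of $n$ bootstrap with $m\to\infty$ and $m\le n$.

*The tilt.* Fix a radius $R\ge2$. For $0<\eta<1$, call a centre $c$ *$\eta$-homogeneous* if $0<\rho_c(s_n)<\infty$ and, for some real $q$,

$$|\lambda^{-q}D_c(\lambda v)-D_c(v)|\le\eta\rho_c(s_n)\qquad\text{for all }|v|\le s_n,\ 1\le\lambda\le R^2/\eta. \tag{3.4}$$

This property persists when $\eta$ increases. The *defect* of $c$ is the infimum of such $\eta$, or $1$ if there is none. Among the centres with $|y|\le Rs_n$, choose $\hat c=(\hat t,\hat y)$ with defect within $1/n$ of the infimum. Let $\theta_{n\mathrm B}$ minimise

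$$\sum_{i=1}^n w_{ni}\{f(\theta,X_i)+h(\theta)-\hat y^{\mathrm T}\theta\}. \tag{3.5}$$

Our estimate $\hat G_n$ of the law of $\theta_n-\theta_0$ is the $P_{\mathrm B}$-law of

$$\kappa_n(\theta_{n\mathrm B}-\hat t),\qquad \kappa_n=\frac{\sigma_n\rho_{\hat c}(s_n)}{\rho_{\hat c}(\sigma_ns_n)}.$$

*The radius.* For a function $r$, measure its departure from a power by

$$\Omega(r;m,R)=\inf_{q\in\mathbb R}\ \sup_{1\le\lambda\le R^2}\left|\log\frac{r(\lambda s_m)}{\lambda^q\,r(s_m)}\right|.$$

The value is $\infty$ unless $r$ is positive and finite on the range involved. We use one of two rules for $R=R_n$.

**Rule I.** Choose nondecreasing integers $j_n\ge2$ with $j_n\to\infty$ and $j_n=O(\log\log n)$. Put

$$I_n=\{m:\ j_m=j_n,\ m\le n/j_n\},\qquad \tilde\rho_n=\rho_{(\theta_n,0)}.$$

Let $R_n$ be the largest $R\in\{2,\ldots,j_n\}$ such that $\Omega(\tilde\rho_n;m,R)\le1/R$ for all $m\in I_n$. If there is none, let $R_n=2$. This is a selection in the spirit of Lepski (1990).

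**Rule II.** Choose $\varepsilon\in(0,1)$ and $\xi_i\in\partial f(\theta_n,X_i)$, and let

$$R_n=2+\Big(\frac1{\varepsilon n}\sum_{i=1}^n|\xi_i|^2\Big)^{1/2}.$$

Neither construction uses $a_n$ or $\Psi$. To measure the error, multiply both $\kappa_n(\theta_{n\mathrm B}-\hat t)$ and $\theta_n-\theta_0$ by $a_n$. Let $\mathcal E_n$ be the Prokhorov distance between the $P_{\mathrm B}$-law of the first and the law of the second.

**Theorem 3.1.** *Let Assumption A and (3.1)–(3.3) hold.*

(a) *Under Rule I there is a nonrandom set $\mathcal N$ of integers, not depending on the weights, such that*

$$\sum_{n\in\mathcal N,\ n\le m}\frac1n\le j_m^3\qquad\text{for all }m,$$

*and $\mathcal E_n\to0$ in probability as $n\to\infty$ outside $\mathcal N$.*

(b) *In (a) one may take $\mathcal N=\emptyset$ if, for some real numbers $\nu_n$,*

$$\max_{n/j_n^4\le m\le n}\left|\log\frac{a_n}{a_m}-\nu_n\log\frac nm\right|\to0. \tag{3.6}$$

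(c) *Under Rule II there are events $A_n$, determined by the sample, such that $\liminf P(A_n)\ge1-\varepsilon$ and $\mathcal E_n1_{A_n}\to0$ in probability along all integers.*

If $U$ has a continuous distribution function, Pólya's theorem turns $\mathcal E_n\to0$ into a statement free of normings:

$$\sup_x\big|P_{\mathrm B}\{\kappa_n(\theta_{n\mathrm B}-\hat t)\le x\}-P\{\theta_n-\theta_0\le x\}\big|\to0 .$$

When $\sigma_n\to1$, as for Efron's weights, the proof shows that $\kappa_n$ may be replaced by $1$.

By Taylor's formula, (3.6) holds for every admissible $\{j_n\}$ if $a_n\sim\exp k(\log n)$ with $k''(x)=O(x^{-\delta})$ for some $\delta>0$. A single procedure is therefore consistent along all sample sizes for all rates

$$a_n\sim Cn^{\nu}(\log n)^{\beta_1}(\log\log n)^{\beta_2}\exp\{\beta_3(\log n)^{\beta_4}\},\qquad \nu>0,\quad 0<\beta_4<1.$$

Also, for any $a_n$ in Assumption A, (3.6) holds with $j_n$ replaced by a constant, by Theorem 2.1(a). A diagonal argument then gives (3.6) for any prescribed countable family of rates, provided $j_n$ grows slowly enough. In particular, when the rate is known, as in Bose and Chatterjee (2001), every weighting scheme satisfying (3.1)–(3.3) can be made consistent with no exceptional set.

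The proof rests on two deterministic lemmas. In both, $n$ tends to infinity through some infinite set, the data are fixed, Assumption A holds, and we suppose that

$$\delta_n\to0,\qquad \sup_{s_n\le s\le\delta_n}\Delta_{c_0}(s)\to0. \tag{3.7}$$

Centres, radii and scales may depend on $n$.

**Lemma 3.1.** *If $c=(t,y)$ is a centre, $s_n\le s=o(\delta_n)$ and $|y-y_n|=o(s)$, then $\Delta_c(s)\to0$ and $t\to\theta_0$.*

**Proof.** By (2.5) and (3.7), $\psi_n=D_{c_0}(s\,\cdot)/\rho(s)$ tends to $\Phi$ locally uniformly. Put $z=(y-y_n)/s$ and $u=(t-\theta_0)/b(s)$. Then $z\to0$, $u\in\partial\psi_n(z)$ by (2.2), and

$$D_c(sv)/\rho(s)=\psi_n(z+v)-\psi_n(z)-u^{\mathrm T}v.$$

For each $\eta>0$, the subgradient inequality gives

$$\limsup|u|\le\eta^{-1}\max_{|v|\le\eta}\Phi(v)=\eta^{p-1}.$$

Since $p>1$, we get $u\to0$. Both claims follow. □

Lemma 3.1 says that a centre does not affect scales much larger than its distance from $c_0$. The next lemma uses homogeneity to carry this information down to the scale $s_n$. It does not assert that $\hat y-y_n=o(s_n)$, and we shall not need that.

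**Lemma 3.2.** *Suppose that $R\ge2$, $R^2s_n=o(\delta_n)$, $|y_n|\le Rs_n$ and $\Omega(\rho;n,R)\to0$. Then $\hat t\to\theta_0$. Moreover, whenever $\liminf s/s_n>0$ and $s=o(\delta_n)$,*

$$D_{\hat c}(s\,\cdot)/\rho(s)\to\Phi\quad\text{locally uniformly}.$$

**Proof.** Choose $q_n$ such that

$$\rho(\lambda s_n)\sim\lambda^{q_n}\rho(s_n) \tag{3.8}$$

uniformly for $1\le\lambda\le R^2$. Taking $\lambda=2$ shows that $q_n\to p$. By regular variation, (3.8) then holds uniformly on $[1,KR^2]$ for each fixed $K$. Hence it holds uniformly on $[1,K_nR^2]$ for some $K_n\to\infty$, which we choose so that $K_nR^2s_n=o(\delta_n)$.

By (3.7) and (3.8),

$$\lambda^{-q_n}D_{c_0}(\lambda s_nv)/\rho(s_n)\to\Phi(v)$$

uniformly for $|v|\le1$ and $1\le\lambda\le K_nR^2$. Also $\rho_{c_0}(s_n)\sim\rho(s_n)$. So the defect of $c_0$ tends to zero.

Since $|y_n|\le Rs_n$, the centre $c_0$ competes in the choice of $\hat c$. Thus $\hat c$ is $\eta_n$-homogeneous for some $\eta_n\to0$, with an exponent $\hat q_n$. We may enlarge $\eta_n$ so that $\eta_n\ge1/K_n$. Put $\Lambda=R^2/\eta_n$.

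Taking suprema over $v$ in (3.4) gives

$$\rho_{\hat c}(\lambda s_n)\sim\lambda^{\hat q_n}\rho_{\hat c}(s_n)\qquad\text{uniformly on }[1,\Lambda]. \tag{3.9}$$

By (3.8) and (3.9), the function

$$\ell(\lambda)=\log\{\rho_{\hat c}(\lambda s_n)/\rho(\lambda s_n)\}$$

is uniformly within $o(1)$ of an affine function of $\log\lambda$ on $[1,\Lambda]$.

Now $|\hat y-y_n|\le2Rs_n=o(\Lambda^{1/2}s_n)$. So Lemma 3.1 applies to $\hat c$ at the scales $\Lambda^{1/2}s_n$ and $\Lambda s_n$. It gives $\hat t\to\theta_0$, $\ell(\Lambda^{1/2})\to0$ and $\ell(\Lambda)\to0$. Consequently

$$\ell(1)=2\ell(\Lambda^{1/2})-\ell(\Lambda)+o(1)\to0,$$

and $\ell\to0$ uniformly on $[1,\Lambda]$.

By (3.4) and (3.9), the functions $v\mapsto D_{\hat c}(\lambda s_nv)/\rho_{\hat c}(\lambda s_n)$, for $1\le\lambda\le\Lambda$, are uniformly within $o(1)$ of each other on the unit ball. The one with $\lambda=\Lambda$ tends to $\Phi$, by Lemma 3.1. Since $\ell\to0$, we obtain

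$$\sup_{s_n\le s\le\Lambda s_n}\Delta_{\hat c}(s)\to0.$$

Lemma 3.1 covers larger scales. Thus $\Delta_{\hat c}(s)\to0$ whenever $s_n\le s=o(\delta_n)$. For $s$ as in the statement, apply this at the scale $Ks$, with $K$ fixed and large, and use (2.5). □

**Proof of Theorem 3.1.** Put $A_n=\{|y_n|\le R_ns_n\}$.

(i) We first prove the following claim. *If $R_n=O_P(\log n)$, and $\Omega(\rho;n,R_n)\to0$ in probability along an infinite set of integers, then $\mathcal E_n1_{A_n}\to0$ in probability along that set.*

Let $s=\sigma_ns_n$ and $\delta_n=\max(n^{-1/4},s^{1/2})$. By Theorem 2.1(b), every subsequence has a further subsequence along which, almost surely:

- (3.7) holds;
- $R_n^2s_n=o(\delta_n)$ and $\Omega(\rho;n,R_n)\to0$;
- the weak convergence in (3.3) holds;
- $F_n\omega_{\epsilon_n}^2\to0$ for every sequence $\epsilon_n\to0$.

The last item follows from (2.1) and the strong law for $\omega_{1/k}^2$, $k$ large. Fix such a data sequence and consider only those $n$ for which $A_n$ occurs. If there are finitely many, there is nothing to prove. Otherwise Lemma 3.2 and (3.2) give

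$$\hat t\to\theta_0,\qquad \frac{D_{\hat c}(s\,\cdot)}{\rho(s)}\to\Phi\ \text{locally uniformly},\qquad \kappa_n\sim\frac{b(s_n)}{b(s)}. \tag{3.10}$$

Let $F_{n\mathrm B}$ put mass $w_{ni}/(n\bar w_n)$ at $X_i$. For any function $k$, which may depend on the data,

$$\frac{(F_{n\mathrm B}-F_n)k}{s}=\frac1{\bar w_n}\,n^{-1/2}\sum_{i=1}^nW_{ni}\{k(X_i)-F_nk\}. \tag{3.11}$$

By exchangeability, the expression multiplying $1/\bar w_n$ has conditional mean square

$$(1-EW_{n1}W_{n2})\,F_n|k-F_nk|^2\le2F_n|k|^2.$$

So (3.11) tends to zero in $P_{\mathrm B}$-probability whenever $F_n|k|^2\to0$.

Apply Lemma 2.2 with $G=F_n$, $G'=F_{n\mathrm B}$ and $(t,y)=\hat c$, choosing $\gamma$ by (2.4) as a function of the data alone. With $C'$ and $y'$ as in that lemma, put

$$\psi_{n\mathrm B}=D[C',\hat t,y'](s\,\cdot)/\rho(s).$$

For fixed $v$, (3.10) provides $u\in\partial D_{\hat c}(sv)$ with $|u|=O(b(s))$. Both $\hat t$ and $\hat t+u$ tend to $\theta_0$. The functions in Lemma 2.2 therefore satisfy

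$$F_n|\zeta|^2\to0,\qquad F_n|r/b(s)|^2\to0,\qquad F_n|\gamma-g|^2\to0.$$

By (3.11), the point $v'=v+s^{-1}(F_{n\mathrm B}-F_n)\zeta$ satisfies $v'\to v$ and $\psi_{n\mathrm B}(v')\to\Phi(v)$ in $P_{\mathrm B}$-probability. Lemma 2.1 now shows that $\psi_{n\mathrm B}\to\Phi$ locally uniformly in $P_{\mathrm B}$-probability. By (3.3) and (3.11), also

$$z_n:=\frac{\hat y-y'}{s}=-\frac{(F_{n\mathrm B}-F_n)\gamma}{s}\Rightarrow-W\quad\text{under }P_{\mathrm B}.$$

A point $\theta$ minimises (3.5) exactly when $\hat y\in\partial C'(\theta)$. By (2.2), this means $(\theta-\hat t)/b(s)\in\partial\psi_{n\mathrm B}(z_n)$. Lemma 2.3 yields

$$(\theta_{n\mathrm B}-\hat t)/b(s)\Rightarrow U\quad\text{under }P_{\mathrm B}.$$

Since $a_n\kappa_nb(s)\to1$, Theorem 2.1(c) gives $\mathcal E_n\to0$. This proves the claim.

(ii) Consider Rule II. By Remark 2 and the consistency of $\theta_n$, we have $R_n\to2+(F|g|^2/\varepsilon)^{1/2}$ in probability. Regular variation gives $\Omega(\rho;n,R_n)\to0$ in probability. Since $E|y_n/s_n|^2\le F|g|^2$, Chebyshev's inequality gives $\liminf P(A_n)\ge1-\varepsilon$. Part (c) follows from (i).

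(iii) Consider Rule I. Maxima over an empty $I_n$ are read as zero. The blocks $\{m:j_m=j_n\}$ are finite, and their least elements tend to infinity. The scales at which the rule evaluates $\tilde\rho_n$ lie between $j_n^{1/2}s_n$ and

$$\mu_n=\max\{j_m^2s_m:\ j_m=j_n\}\to0.$$

Also $|y_n|=o_P(j_n^{1/2}s_n)$. Apply Theorem 2.1(b) with $\delta_n=\mu_n^{1/2}$, and then Lemma 3.1 to the centre $(\theta_n,0)$, along almost surely convergent subsequences. Since the sequence of scales in that lemma is arbitrary, $\tilde\rho_n/\rho\to1$ uniformly on this range, in probability. Therefore

$$\max_{m\in I_n}\ \max_{2\le R\le j_n}|\Omega(\tilde\rho_n;m,R)-\Omega(\rho;m,R)|\to0\quad\text{in probability}. \tag{3.12}$$

For each fixed integer $R\ge2$, $\Omega(\rho;m,R)\to0$ as $m\to\infty$. By (3.12), this $R$ passes the test in Rule I with probability tending to one. Hence $R_n\to\infty$ in probability, and $P(A_n)\to1$. The definition of $R_n$ and (3.12) also give

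$$\max_{m\in I_n}\Omega(\rho;m,R_n)\to0\quad\text{in probability}.$$

Choose a deterministic null sequence that bounds this maximum with probability tending to one, and replace it by its largest value on each block. This produces numbers $e(j)$ with $e(j_n)\to0$ and

$$P\Big\{\max_{m\in I_n}\Omega(\rho;m,R_n)\le e(j_n)\Big\}\to1. \tag{3.13}$$

For integers $2\le R\le j$, define the nonrandom sets

$$\mathcal N_{j,R}=\Big\{n:\ j_n=j,\ \ \max_{m\in I_n}\Omega(\rho;m,R)\le e(j)<\Omega(\rho;n,R)\Big\},$$

and let $\mathcal N$ be their union. For $n\notin\mathcal N$, the event in (3.13) implies $\Omega(\rho;n,R_n)\le e(j_n)$. So (i) gives consistency outside $\mathcal N$.

If $m<n$ both belong to $\mathcal N_{j,R}$, then $m\notin I_n$, and so $n<jm$. Thus $\mathcal N_{j,R}$ lies in an interval of the form $[m,jm)$, and

$$\sum_{n\in\mathcal N_{j,R}}\frac1n\le1+\log j\le j.$$

Summing over $R\le j$ and then over $j$ gives the bound in (a).

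(iv) Suppose (3.6) holds. Taking $m=\lceil n/2\rceil$ shows that $\nu_n$ is bounded. For $1\le\lambda\le j_n^2$, put $m=\lceil n/\lambda^2\rceil$. By Theorem 2.1(a), uniformly in $\lambda$,

$$\frac{\rho(\lambda s_n)}{\rho(s_n)}\sim\lambda\frac{a_n}{a_m}\sim\lambda^{1+2\nu_n}.$$

Hence $\Omega(\rho;n,R_n)\le\Omega(\rho;n,j_n)\to0$ along all integers. Since $P(A_n)\to1$, part (b) follows from (i). □

## 4. The exceptions cannot be removed

We now take $d=1$, $h=0$ and $f(\theta,x)=|x-\theta|-|x|$, so that $\theta_n$ is a sample median. Let $\hat G_n$ be *any* estimate of the law of $\theta_n-\theta_0$ based on $X_1,\ldots,X_n$, and define $\mathcal E_n$ from it as before. Call $\hat G_n$ *essentially consistent at $F$* if $\mathcal E_n\to0$ in probability outside some set $\mathcal N(F)$ with $\sum_{n\in\mathcal N(F)}1/n<\infty$. Let $\hat b_n$ be the lower median of $|x|$ under $\hat G_n$.

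Let $\mathcal F$ consist of the distributions with a bounded density for which

$$F(\theta_0+x)-\tfrac12\sim C\operatorname{sgn}(x)|x|^\alpha\qquad(x\to0)$$

for some $C>0$ and $1<\alpha\le2$.

**Theorem 4.1.** *Suppose that $\hat G_n$ is essentially consistent at every member of $\mathcal F$. Then there are a distribution $F$ with a bounded density, satisfying Assumption A with $\Psi(u)=u^2/4$, and a set $S$ with $\sum_{n\in S}1/n=\infty$, such that*

$$a_n\hat b_n\to\infty\quad\text{in }P_F\text{-probability along }S.$$

*In particular, no estimate is essentially consistent at every $F$ satisfying Assumption A.*

Thus no method permits a finite bound in Theorem 3.1(a), even one depending on $F$, or permits $\varepsilon=0$ in Theorem 3.1(c). The failure occurs at a distribution where the median is asymptotically normal. The proof iterates a two-point contiguity argument of Le Cam's type.

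**Proof.** (i) *A family of distributions.* Let $\tau:[0,1]\to[0,1]$ be measurable and positive almost everywhere, and let $0<t<1$. Define $F[\tau,t]$ by the density

$$\begin{cases}\frac12-\frac14\int_0^t\tau&\text{on }[-1,0),\\[2pt] \tau/4&\text{on }[0,1],\\[2pt] \frac12-\frac14\int_t^1\tau&\text{on }(1,2].\end{cases}$$

Its unique median is $t$, and its density is at least $1/4$ on the two outer intervals. The map $(\tau,t)\mapsto F[\tau,t]$ is continuous from $L^1\times(0,1)$ into total variation.

For $F=F[\tau,t]$, put $H(x)=\int_t^{t+x}\tau$, so that $Q'(t+x)=H(x)/2$ for small $x$. For large $n$, define $b_n(F)$ by $H(b_n(F))=n^{-1/2}$. Suppose that, for some $\alpha>0$ and all real $\lambda$,

$$H(\lambda x)/H(x)\to\operatorname{sgn}(\lambda)|\lambda|^\alpha\qquad(x\downarrow0). \tag{4.1}$$

Integrating shows that Assumption A holds with

$$a_n=1/b_n(F),\qquad \Psi(u)=\frac{|u|^{1+\alpha}}{2+2\alpha},\qquad\Sigma=1.$$

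Here $|U|=(2|W|)^{1/\alpha}$, whose median exceeds $1$. Essential consistency at $F$ therefore implies

$$P_F\{\hat b_n>b_n(F)\}\to1\qquad(n\to\infty,\ n\notin\mathcal N(F)). \tag{4.2}$$

(ii) *The induction.* We construct points $1/4=t_1<t_2<\cdots\le1/2$, exponents $0<\epsilon_k\le2^{-k}$, and numbers $1/4=r_0\ge r_1\ge\cdots>0$. Start with $\epsilon_1=1/2$ and $N_0=1$, and write

$$\tau_k(x)=\prod_{i\le k}|x-t_i|^{\epsilon_i}.$$

At stage $k$, the distribution $F^{(k)}=F[\tau_k,t_k]$ belongs to $\mathcal F$ and satisfies (4.1) with $\alpha=1+\epsilon_k$. Since $\alpha>1$, we can fix $L\ge1$ with

$$(L+1/k)^\alpha-L^\alpha>1.$$

For a large integer $N$, put $\beta=b_N(F^{(k)})$, $t'=t_k+L\beta$ and $F'=F[\tau_k,t']$. As $N\to\infty$,

$$N^{1/2}\int_{t_k}^{t'}\tau_k\to L^\alpha,\qquad N^{1/2}\int_{t'}^{t'+\beta/k}\tau_k\to(L+1/k)^\alpha-L^\alpha,$$

and

$$b_{3N}(F^{(k)})/\beta\to3^{-1/(2\alpha)}>\tfrac12.$$

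The densities of $F'$ and $F^{(k)}$ differ only on the outer intervals, and there by $O(N^{-1/2})$. For $n\le3N$ observations, the likelihood ratio thus has second moment under $F^{(k)}$ at most

$$(1+O(1/N))^{3N}=O(1).$$

Let $S'$ be the set of integers in $[N,3N]\setminus\mathcal N(F^{(k)})$. Then $\sum_{n\in S'}1/n\to\log3>1$. By (4.2) and the Cauchy–Schwarz inequality,

$$\max_{n\in S'}P_{F'}\{\hat b_n\le\beta/2\}\to0.$$

Fix a large $N=N_k>3N_{k-1}$, and denote the resulting $\beta,t',S'$ by $\beta_k,t_{k+1},S_k$. We can arrange that $t_{k+1}-t_k\le2^{-k}r_{k-1}$, that $\sum_{n\in S_k}1/n>1$, and that $(\tau,t)=(\tau_k,t_{k+1})$ satisfies

$$\min_{n\in S_k}P_{F[\tau,t]}\{\hat b_n>\beta_k/2\}>1-\frac1k,\qquad \int_t^{t+\beta_k/k}\tau>N_k^{-1/2}. \tag{4.3}$$

These are finitely many strict inequalities between continuous functions of $(\tau,t)$. So there is $0<r_k\le r_{k-1}$ such that (4.3) holds whenever $\|\tau-\tau_k\|_1\le r_k$ and $|t-t_{k+1}|\le r_k$. By dominated convergence, we can then choose $0<\epsilon_{k+1}\le2^{-k-1}$ with $\|\tau_{k+1}-\tau_k\|_1\le2^{-k}r_k$. This completes stage $k$.

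(iii) *The limit.* Let $\tau=\lim\tau_k$, $t=\lim t_k$ and $F=F[\tau,t]$. Since $\sum\epsilon_i\le1$, the function $\log\tau$ is integrable, so $\tau>0$ almost everywhere.

By construction, $\|\tau-\tau_k\|_1\le r_k$ and $|t-t_{k+1}|\le r_k$ for every $k$. Hence (4.3) holds for every $k$. Its second inequality gives $b_n(F)<\beta_k/k$ for $n\in S_k$. Therefore

$$P_F\{\hat b_n/b_n(F)>k/2\}>1-1/k\qquad(n\in S_k).$$

The sets $S_k$ are disjoint, so $S=\bigcup_kS_k$ has $\sum_{n\in S}1/n=\infty$.

It remains to verify (4.1) for $F$ with $\alpha=1$. For small $x>0$, put

$$M(x)=\prod_i(x+t-t_i)^{\epsilon_i}>0,\qquad z_i(x)=\frac{x}{x+t-t_i}\in(0,1).$$

Then

$$\frac{\tau(t+xu)}{M(x)}=\prod_i|1+z_i(x)(u-1)|^{\epsilon_i}. \tag{4.4}$$

Fix $K\ge1$. For $|u|\le K$, this ratio is at most $K$. The function

$$J(z)=\int_{-K}^K\big|\log|1+z(u-1)|\big|\,du$$

is continuous on $[0,1]$, with $J(0)=0$. Since $t>t_i$, each $z_i(x)\to0$ as $x\downarrow0$, and dominated convergence gives $\sum_i\epsilon_iJ(z_i(x))\to0$.

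So (4.4) tends to $1$ in measure on $[-K,K]$ and, being bounded, in $L^1$. Integration gives $H(\lambda x)/(xM(x))\to\lambda$ for every $\lambda$, which implies (4.1) with $\alpha=1$.

Finally, $S$ has infinitely many elements outside any set with $\sum1/n<\infty$. Hence $\hat G_n$ is not essentially consistent at $F$. □

## 5. Examples

In each example the weights are assumed to satisfy (3.1)–(3.3).

**Example 1.** For the median, $(t,y)$ with $|y|<1$ is a centre exactly when $t$ is a sample quantile of order $(1+y)/2$. The method therefore bootstraps the quantile of order $(1+\hat y)/2$ in place of the median. Suppose that

$$F(\theta_0\pm x)-\tfrac12\sim\pm\lambda^{\pm}x^\alpha L(x)\qquad(x\downarrow0),$$

where $\alpha,\lambda^+,\lambda^->0$ and the slowly varying function $L$ are all unknown. Assumption A holds with $a_n^{-\alpha}L(1/a_n)\sim n^{-1/2}$ and

$$\Psi(u)=\frac2{1+\alpha}\big(\lambda^+u_+^{1+\alpha}+\lambda^-u_-^{1+\alpha}\big).$$

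Parts (a) and (c) of Theorem 3.1 apply for every $L$. Part (b) applies when, for example, $L(x)$ is a power of $\log(1/x)$. One procedure with Efron's weights thus handles a regular median, a jump of the density, and a zero or pole of power type.

**Example 2.** Consider least absolute deviation regression with $Y=Z^{\mathrm T}\theta_0+e$ (see Knight, 1998b). Let $Z$ be bounded, with $EZZ^{\mathrm T}$ nonsingular. Suppose that, uniformly in $Z$ as $x\downarrow0$,

$$P(e\le\pm x\mid Z)-\tfrac12=\pm x^\alpha L(x)\{\lambda^\pm(Z)+o(1)\},$$

where $\alpha,L$ are as above and the unknown functions $\lambda^\pm$ are bounded away from $0$ and $\infty$. With $a_n$ as in Example 1, Assumption A holds with

$$\Psi(u)=\frac2{1+\alpha}E\big[\lambda^+(Z)(Z^{\mathrm T}u)_+^{1+\alpha}+\lambda^-(Z)(Z^{\mathrm T}u)_-^{1+\alpha}\big].$$

The limit now involves unknown functions, and it may be quadratic in some directions and not in others. Theorem 3.1 applies without estimating these functions or identifying these directions.

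**Example 3.** Let $Ef(\cdot,X)$ have a second-order expansion at $\theta_0$ with positive definite Hessian $\Gamma$, and let A(i) hold. Let $h$ be polyhedral, for instance a fixed $\ell_1$ penalty or the convex indicator of a polyhedron. Suppose that the cone

$$\mathcal K=\{u:\ h'(\theta_0;u)+u^{\mathrm T}Fg=0\}$$

is not $\{0\}$. Take $a_n=n^{1/2}$. On bounded sets,

$$\Psi_n(u)=\tfrac12u^{\mathrm T}\Gamma u+o(1)+n^{1/2}\{h'(\theta_0;u)+u^{\mathrm T}Fg\},$$

and the term in braces is nonnegative and lower semicontinuous. So Assumption A holds, with $\Psi(u)=u^{\mathrm T}\Gamma u/2$ on $\mathcal K$ and $\Psi=\infty$ elsewhere. By Theorem 3.1(b), the tilted bootstrap is consistent along all sample sizes. This includes the nonnegative mean at zero, for which Andrews (2000) showed that Efron's bootstrap fails.
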